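# The Price of Voting in Gaussian Set Classification

Claude

*Autonomous unpublished manuscript*

*Abstract:* A set of observations can be classified by adding up their quadratic discriminant scores, or by letting each observation cast a vote. We determine how much voting can lose, for two arbitrary normal classes in any dimension. Majority voting retains less than a fraction $2/\pi$ of the optimal error exponent. It is consistent for all pairs of classes with Chernoff information $C$ if and only if $C$ exceeds an explicit constant, approximately $0.121$. When the quota of one half is replaced by the best quota, voting always retains more than a fraction $4/\pi^2$. Both fractions are sharp. These results follow from exact bounds on the Bayes risk. For every set size and every value of $C$, the risk lies between a normal tail, attained only by a shift in mean, and a Student tail, attained only by a change in the sign of one correlation. The extreme class-conditional errors are chi-square tails. The proofs express the two errors as averages of two angles of a triangle in the complex plane, and compare these angles by the maximum principle.

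## 1. Introduction

In many classification problems a label belongs to a whole set of observations, such as the nuclei in a tissue sample. A simple way to handle such a set is to classify its members one at a time and count the decisions. This requires only an ordinary classifier, and only one bit from each observation.

Ren, Jung and Qiao (2020) studied set classification for two normal classes with unequal covariance matrices. They showed that the Bayes risk decays exponentially in the set size, with an unspecified constant in the exponent. They also observed that a majority vote of quadratic discriminant analysis (QDA) decisions discretizes the Bayes rule, and found it inferior in simulations. This raises the question answered here: over all pairs of normal classes, how much can that discretization cost?

Two special cases are classical. For a small shift in mean, the sign test has efficiency $2/\pi$ (Cochran, 1937). For a small correlation, the quadrant test has efficiency $4/\pi^2$ (Blomqvist, 1950). For general distributions, reducing each observation to one bit can increase the required sample size by an unbounded factor (Pensia, Jog and Loh, 2024). We show in Section 3 that the two classical numbers are universal bounds for normal classes, whatever the dimension and signal strength. The first is the best case for majority voting, and the second is the worst case for voting with the best quota.

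The performance of a vote depends on the errors made on a single observation, whereas the exponent of the Bayes rule is the Chernoff information. We therefore need the exact relation between these quantities, which we establish in Section 2 for every set size. The inequalities known for general distributions (Chernoff, 1952; Sason, 2015) do not suffice, and the refinement of Bahadur and Rao (1960) is asymptotic in the set size. For normal classes, Devroye, Mehrabian and Reddad (2018) and Arbas, Ashtiani and Liaw (2023) determined the total variation distance up to constant factors. Our bounds are attained at every value of the Chernoff information.

The closest sharp results that we know concern more restricted problems. Harremoës (2016) compares gamma tails at a given value of the likelihood ratio, and Székely and Bakirov (2003) treat nonnegative quadratic forms with a given mean. Our forms may be indefinite and noncentral. Galatan (2026) proves $\mathbb E|F|\le\sqrt{2/\pi}\,\|F\|_2$ on every Wiener chaos. The quadratic case of that inequality corresponds to the weak-signal limit of our lower bound on the risk.

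Section 4 gives numerical illustrations, and the proofs are in the supplementary material. They use the steepest descent path of saddlepoint theory (Daniels, 1954). For the cumulant functions arising here, that path is the spine of a Rogers function in the sense of Kwaśnicki (2019). The comparison step adapts Löwner's lemma on harmonic measure.

## 2. Set Classification by Scores and by Votes

Given the label $\mathcal Y=k\in\{1,2\}$, the set $\mathcal X=\{X_1,\dots,X_m\}$ consists of independent observations from the density $f_k$ of $N_p(\mu_k,\Sigma_k)$. We assume only that the $\Sigma_k$ are positive definite and that $f_1\ne f_2$. The parameters are known, so that the loss due to voting is separated from estimation error. The class probabilities $\pi_1,\pi_2$ are equal, except in Proposition 1.

### 2.1 Three Set Classifiers

Let $L=\log(f_1/f_2)$ be the QDA score. The Bayes rule chooses Class 1 when $\sum_jL(X_j)>0$. Write $R_{Bk}(m)$ for its error given $\mathcal Y=k$, and $R_B(m)=\pi_1R_{B1}(m)+\pi_2R_{B2}(m)$ for its risk. The *exponent* of a rule is the limit of $-m^{-1}\log(\text{risk})$ as $m\to\infty$. By Chernoff (1952), the exponent of the Bayes rule is the Chernoff information
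$$
C=-\min_{0\le s\le1}\Lambda(s),\qquad \Lambda(s)=\log\int f_1^sf_2^{1-s},
$$
and $R_B(m)\le e^{-mC}/2$.

Let $V$ be the proportion of observations with $L(X_j)>0$, and let $\epsilon_k=R_{Bk}(1)$. The *majority vote* chooses Class 1 when $V>1/2$. The *quota vote* chooses Class 1 when
$$
V>q_*=\frac{\log\{(1-\epsilon_2)/\epsilon_1\}}{\log\{(1-\epsilon_1)(1-\epsilon_2)/(\epsilon_1\epsilon_2)\}}.
$$
This is the likelihood ratio test based on the individual decisions, so no other way of combining them has smaller risk. We denote the two exponents by $E_{MV}$ and $E_{QV}$.

### 2.2 Bayes Risk

Let $x_-<1<x_+$ be the solutions of $x-1-\log x=2C$. Each of the following pairs has Chernoff information $C$.

- The *location pair* is $N(\sqrt{2C},1)$ and $N(-\sqrt{2C},1)$.
- The *correlation pair* is bivariate, with zero means, unit variances and correlations $\pm(1-e^{-2C})^{1/2}$.
- The *variance pair* is $N(0,1/x_-)$ and $N(0,1/x_+)$.

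Two pairs are called *equivalent* if they differ only by an invertible affine map and by independent coordinates that have the same distribution in both classes. Below, $t_m$ and $\chi_m^2$ are Student and chi-square variables with $m$ degrees of freedom.

**Theorem 1.** *For every pair of normal classes and every $m\ge1$,*
$$
\Phi\big(-\sqrt{2mC}\big)\ \le\ R_B(m)\ \le\ \mathrm{pr}\Big\{t_m>\sqrt{m(e^{2C}-1)}\Big\}.
$$
*Equality holds on the left if and only if the pair is equivalent to the location pair. It holds on the right if and only if the pair is equivalent to the correlation pair.*

For a given exponent, the hardest classes thus share their means and marginal variances, which is the situation that motivated Ren, Jung and Qiao (2020). No condition on the dimension or the eigenvalues is needed. If the set size is random and independent of the label, the bounds can be averaged over its distribution.

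The next theorem shows how unevenly the risk can be divided between the classes.

**Theorem 2.** *For every pair of normal classes, every $m\ge1$ and $k=1,2$,*
$$
\mathrm{pr}(\chi_m^2>mx_+)\ \le\ R_{Bk}(m)\ \le\ \mathrm{pr}(\chi_m^2<mx_-).
$$
*The variance pair attains the upper bound for $k=1$ and the lower bound for $k=2$.*

The total variation distance between the classes is $d=1-2R_B(1)$. Since $t_1$ is a Cauchy variable, Theorem 1 has the following consequence.

**Corollary 1.** *For every pair of normal distributions, $R_B(1)\le\pi^{-1}\arcsin e^{-C}$ and*
$$
\frac2\pi\arccos e^{-C}\ \le\ d\ \le\ 2\Phi(\sqrt{2C})-1 .
$$
*Each bound is attained for every $C>0$.*

**Remark 1.** Suppose that $\mu_1=\mu_2$. Let $\lambda$ be the vector of eigenvalues of $\Sigma_1^{-1}\Sigma_2-I_p$, and let $t=\min(1,\|\lambda\|)$. Devroye, Mehrabian and Reddad (2018) proved $d\ge t/100$. We have
$$
e^{4C}\ge e^{-4\Lambda(1/2)}=\prod_j\Big\{1+\frac{\lambda_j^2}{4(1+\lambda_j)}\Big\}\ge1+\frac{\|\lambda\|^2}{4(1+\|\lambda\|)}\ge1+\frac{t^2}8 .
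$$
Corollary 1 and convexity in $t^2$ then give $1-\pi^2d^2/8\le(1+t^2/8)^{-1/4}\le1-0.029\,t^2$. Hence $d\ge0.153\,t$. The pair $N(0,1)$, $N(0,2)$ shows that no constant above $0.167$ is possible.

For unequal class probabilities, let $f^{(s)}=e^{-\Lambda(s)}f_1^sf_2^{1-s}$, and let KL denote the Kullback–Leibler divergence.

**Proposition 1.** *Suppose that $-\mathrm{KL}(f_2\|f_1)<m^{-1}\log(\pi_2/\pi_1)<\mathrm{KL}(f_1\|f_2)$. Let $s\in(0,1)$ solve $m\Lambda'(s)=\log(\pi_2/\pi_1)$, and put $C_k=\mathrm{KL}(f^{(s)}\|f_k)$. Then*
$$
\sum_{k=1}^2\pi_k\Phi\big(-\sqrt{2mC_k}\big)\le R_B(m)\le\sum_{k=1}^2\pi_k\,\mathrm{pr}\Big\{t_m>\sqrt{m(e^{2C_k}-1)}\Big\}.
$$

## 3. Theoretical Properties of Voting

Define the nonincreasing function
$$
\psi(\epsilon)=-\tfrac12\log\{4\epsilon(1-\epsilon)\}\quad(0<\epsilon<\tfrac12),\qquad\psi(\epsilon)=0\quad(\epsilon\ge\tfrac12).
$$
A rule is *consistent* if its risk tends to zero as $m\to\infty$. It is well known that a majority vote needs both class-conditional errors to be below one half (see Zhu, 2013). Theorem 2 tells us exactly when this is guaranteed. Let $x_0\approx0.455$ be the median of $\chi_1^2$, and put
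$$
C_0=(x_0-1-\log x_0)/2\approx0.121 .
$$

**Theorem 3.** *For every pair of normal classes,*
$$
\psi\{\mathrm{pr}(\chi_1^2<x_-)\}\ \le\ E_{MV}\ \le\ \psi\{\Phi(-\sqrt{2C})\}\ <\ \frac2\pi\,C .
$$
*The first two inequalities are equalities for the variance pair and the location pair, respectively, and the constant $2/\pi$ cannot be reduced. The upper bound also holds if QDA is replaced by any other classifier of individual observations. The majority vote is consistent for all normal pairs with Chernoff information $C$ if and only if $C>C_0$.*

Thus majority voting can fail when individual observations are weakly informative, which is when sets are most useful. Adjusting the quota always removes this failure.

**Theorem 4.** *For every pair of normal classes,*
$$
E_{QV}\ \ge\ \psi\big(\pi^{-1}\arcsin e^{-C}\big)\ >\ \frac4{\pi^2}\,C .
$$
*Equality holds in the first inequality if and only if the pair is equivalent to the correlation pair, and the constant $4/\pi^2$ cannot be increased. For every $m$, the risk of the quota vote is at most $\frac12\exp(-4mC/\pi^2)$.*

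In terms of exponents, a set larger by the factor $\pi^2/4\approx2.47$ always compensates for keeping only the sign of each score. Our last result describes weak and strong signals.

**Theorem 5.** *Take infima and suprema over all normal pairs, in all dimensions, with Chernoff information $C$. As $C\to0$,*
$$
\inf E_{QV}/C\to4/\pi^2,\qquad\sup E_{QV}/C\to2/\pi .
$$
*As $C\to\infty$, both $E_{MV}/C$ and $E_{QV}/C$ tend to $1/2$, uniformly over these pairs.*

**Remark 2.** Theorems 3 and 4 hold at every signal strength. For the quota vote, we prove the upper limit $2/\pi$ only as $C\to0$. We do not know whether $E_{QV}<2C/\pi$ for every $C$.

## 4. Numerical Illustrations

Table 1 evaluates the three extremal pairs at $C=0.1$, using their explicit error probabilities. By Theorem 1, every normal pair with this exponent has $0.078<R_B(10)<0.084$, whereas the Chernoff bound is $0.184$. The Bayes risks are nearly equal, but the votes behave very differently.

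| Pair | $\epsilon_1$ | $\epsilon_2$ | $R_B(10)$ | $E_{MV}/C$ | $q_*$ | $E_{QV}/C$ |
|---|---|---|---|---|---|---|
| Location | 0.33 | 0.33 | 0.079 | 0.63 | 0.50 | 0.63 |
| Correlation | 0.36 | 0.36 | 0.084 | 0.41 | 0.50 | 0.41 |
| Variance | 0.52 | 0.18 | 0.082 | 0 | 0.32 | 0.54 |

*Table 1: The extremal pairs at $C=0.1$.*

Inconsistency also occurs in Scenario 2 of Ren, Jung and Qiao (2020) when the means are equal. There, five coordinates have common correlation $\rho$ in Class 1 and are independent in Class 2. As $\rho\downarrow0$, the variable $2L/\rho$ converges in distribution to $4Z_1^2-Z_2^2-\dots-Z_5^2$, with independent standard normal $Z_j$. Hence $\epsilon_1\to\mathrm{pr}(|t_4|<1)\approx0.63$. For small $\rho$, the majority vote therefore misclassifies almost every large set from Class 1, even with the true parameters.

## Supplementary Materials

### S1. The Errors as Averages of Angles

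Let $\mathbb H$ be the open upper half-plane, on which $\arg$ takes values in $(0,\pi)$. Fix $s\in(0,1)$ and put $u=1-s$ and $v=s$. Under the normal density $f^{(s)}$, the variable $Q=L(X)-\Lambda'(s)$ is a nonconstant polynomial of degree at most two with mean zero. After an affine change of coordinates,
$$
Q=\sum_{j=1}^p\{a_j(Z_j^2-1)/2+b_jZ_j\},
$$
where the $Z_j$ are independent and standard normal. The cumulant generating function of $Q$ is finite exactly on the open interval $I=\{x:a_jx<1\text{ for all }j\}$, where it equals
$$
K(z)=\frac12\sum_j\Big\{-\log(1-a_jz)-a_jz+\frac{b_j^2z^2}{1-a_jz}\Big\}=\int\frac{z^2}{1-az}\,\nu(da).\tag{S1}
$$
Here $\nu$ is the sum over $j$ of an atom of mass $b_j^2/2$ at $a_j$ and the measure with density $|a|/2$ between $0$ and $a_j$.

We have $[-v,u]\subset I$ and, with $C_k=\mathrm{KL}(f^{(s)}\|f_k)$,
$$
\frac{f_1}{f^{(s)}}=e^{uQ-C_1},\quad\frac{f_2}{f^{(s)}}=e^{-vQ-C_2},\quad K(u)=C_1,\quad K(-v)=C_2,\quad C_2-C_1=\Lambda'(s).\tag{S2}
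$$
With principal logarithms, (S1) defines an analytic function on $\mathbb H$ and near $I$. It extends continuously from $\mathbb H$ to every real $x$ other than the points $1/a_j$, and
$$
\operatorname{Im}K(x)=\frac\pi2\,\operatorname{sign}(x)\,\#\{j:a_jx>1\}.\tag{S3}
$$
The next two lemmas hold for any nonzero $Q$ of the above form.

**Lemma 1.** *On $\mathbb H$, the function $K$ takes no value in $[0,\infty)$. For each $\tau>0$ there is exactly one $\zeta_\tau\in\mathbb H$ with $K(\zeta_\tau)=-\tau$. The path $\tau\mapsto\zeta_\tau$ is smooth, and $|\zeta_\tau|$ increases from $0$ to $\infty$. As $r\to\infty$, $\operatorname{Re}K\to-\infty$ uniformly on the arc of $\{|z|=r\}\cap\mathbb H$ between $ir$ and the path.*

*Proof.* Let $z=x+iy\in\mathbb H$ and $r=|z|$. Direct calculation from (S1) gives
$$
\frac{\operatorname{Im}K(z)}y=U(x,r):=\int\frac{2x-ar^2}{1-2ax+a^2r^2}\,\nu(da),\qquad
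\operatorname{Re}K(z)=xU(x,r)-\int\frac{r^2\,\nu(da)}{|1-az|^2}.
$$
Consequently
$$
\operatorname{Re}K(z)\le xU(x,r)-G(r),\qquad G(r)=\int\frac{\nu(da)}{(1/r+|a|)^2}>0.\tag{S4}
$$
The measure $\nu$ has an atom at $0$, or a density at least $|a|/2$ on one side of $0$. Hence $G(r)\to\infty$ as $r\to\infty$.

For fixed $r$, the derivative in $x$ of the integrand of $U$ is $2|1-az|^{-4}>0$. By monotone convergence,
$$
\lim_{x\uparrow r}U(x,r)=\int\frac{r(2-ar)}{(1-ar)^2}\,\nu(da).
$$
If $r\in I$, the integrand is positive on the support of $\nu$. If $r\notin I$, then $\nu$ has density at least $a/2$ on $(0,1/r)$, and the limit is $+\infty$. In the same way, the limit as $x\downarrow-r$ is negative.

Each upper semicircle therefore contains exactly one point $z(r)$ at which $K$ is real, and $z(r)$ is smooth by the implicit function theorem. At that point $\operatorname{Im}K$ has a nonzero derivative along the circle, so $K'(z(r))\ne0$. Also $z'(r)\ne0$, because $|z(r)|=r$. Thus $K(z(r))$ has a nonvanishing derivative. It tends to $0$ as $r\to0$ and is at most $-G(r)$ by (S4), so it decreases from $0$ to $-\infty$.

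Finally, $xU(x,r)\le0$ on the arc between $ir$ and $z(r)$, since $U$ increases in $x$ and vanishes at $z(r)$. By (S4), $\operatorname{Re}K\le-G(r)$ on that arc. ∎

The triangle with vertices $u$, $-v$ and $\zeta_\tau$ has base angles
$$
\theta_1(\tau)=\pi-\arg(\zeta_\tau-u),\qquad\theta_2(\tau)=\arg(\zeta_\tau+v).
$$

**Lemma 2.** *Let $T$ be the sum of $m$ independent copies of $Q$. For any $u,v>0$,*
$$
\mathbb E(e^{uT};T\le0)=\frac m\pi\int_0^\infty\theta_1(\tau)e^{-m\tau}d\tau,\qquad
\mathbb E(e^{-vT};T>0)=\frac m\pi\int_0^\infty\theta_2(\tau)e^{-m\tau}d\tau .
$$

*Proof.* The Dirichlet integrals $(2\pi)^{-1}\int_{-r}^re^{ity}(v+it)^{-1}dt$ are bounded uniformly in $r$ and $y$. For $y\ne0$ they converge to $e^{-vy}\mathbf 1\{y>0\}$. Since $T$ has no atoms,
$$
\mathbb E(e^{-vT};T>0)=\lim_{r\to\infty}\frac1\pi\operatorname{Im}\int_0^{ir}\frac{e^{mK(z)}}{z+v}\,dz .
$$
By Cauchy's theorem, we may instead integrate along the path of Lemma 1 up to modulus $r$, and then along the arc to $ir$. The contribution of the arc tends to zero. On the path, $e^{mK}=e^{-m\tau}$ is real, so the limit is $\pi^{-1}\int_0^\infty e^{-m\tau}d\theta_2(\tau)$. Integration by parts, with $\theta_2(0+)=0$, proves the second formula. The first follows by applying the second to $-Q$, whose path is $-\bar\zeta_\tau$. ∎

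When $Q$ is normal, Lemma 2 is equivalent to the formula of Craig (1991) for the normal tail.

Now choose $s$ with $m\Lambda'(s)=\log(\pi_2/\pi_1)$. The Bayes rule selects Class 1 exactly when $T>0$, so (S2) gives
$$
R_{Bk}(m)=e^{-mC_k}\,\frac m\pi\int_0^\infty\theta_k(\tau)e^{-m\tau}d\tau,\qquad\pi_1e^{-mC_1}=\pi_2e^{-mC_2}.\tag{S5}
$$
For equal class probabilities, $s$ minimizes $\Lambda$ and $C_1=C_2=C$.

### S2. Comparison of the Angles

We compare $Q$ with three models, indexed by $\circ\in\{\mathrm{loc},\mathrm{cor},\mathrm{var}\}$. Each is of the form considered in Section S1, since $Z_1Z_2$ has the law of $(Z_1^2-Z_2^2)/2$.

| $\circ$ | $Q_\circ$ | $K_\circ(w)$ | $I_\circ$ | $\Omega_\circ$ |
|---|---|---|---|---|
| loc | $Z_1$ | $w^2/2$ | $\mathbb R$ | $\mathbb C\setminus[0,\infty)$ |
| cor | $Z_1Z_2$ | $-\frac12\log(1-w^2)$ | $(-1,1)$ | $\{-\frac\pi2<\operatorname{Im}<\frac\pi2\}\setminus[0,\infty)$ |
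| var | $(Z_1^2-1)/2$ | $-\frac12\{\log(1-w)+w\}$ | $(-\infty,1)$ | $\{\operatorname{Im}<\frac\pi2\}\setminus[0,\infty)$ |

In each case $|K_\circ|\to\infty$ at infinity and at the finite endpoints of $I_\circ$.

Moreover, $K_\circ$ maps $\mathbb H$ conformally onto $\Omega_\circ$. This is elementary for the first two models. For the third, the derivative $w/\{2(1-w)\}$ has positive imaginary part on $\mathbb H$, and integrating it along segments shows that $K_{\rm var}$ is injective. The image lies in $\Omega_{\rm var}$ by Lemma 1 and the bound $-\arg(1-w)<\pi$. By (S3), $K_{\rm var}(w)$ leaves every compact subset of $\Omega_{\rm var}$ as $w$ approaches $\mathbb R\cup\{\infty\}$. The image is therefore both open and closed in the connected set $\Omega_{\rm var}$.

Define $u_\circ,v_\circ>0$, with $[-v_\circ,u_\circ]\subset I_\circ$, by $K_\circ(u_\circ)=C_1$ and $K_\circ(-v_\circ)=C_2$. Let $\zeta_\tau^\circ$ and $\theta_k^\circ(\tau)$ be the corresponding path and angles.

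**Lemma 3.** *For every $\tau>0$,*
$$
\theta_1^{\rm loc}+\theta_2^{\rm loc}\le\theta_1+\theta_2\le\theta_1^{\rm cor}+\theta_2^{\rm cor},\tag{S6}
$$
$$
\theta_1\le\theta_1^{\rm var},\qquad\theta_2\ge\theta_2^{\rm var}.\tag{S7}
$$
*If either inequality in (S6) is an equality for some $\tau$, then $K(z)=K_\circ(\gamma z)$ for that model and some $\gamma>0$.*

*Proof.* We use Lindelöf's maximum principle (Garnett and Marshall, 2005, Chapter I), applied to each component of an open set $D\subset\mathbb H$. It states that a bounded harmonic function on $D$ is nonpositive if its upper limit is nonpositive at all but finitely many boundary points, where $\infty$ may be among the exceptions.

Fix a model, and let $D=\{z\in\mathbb H:K(z)\in\Omega_\circ\}$. By Lemma 1, the exclusion of $[0,\infty)$ is automatic, so $D$ is determined by the restriction on $\operatorname{Im}K$ alone. The analytic map
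$$
w=K_\circ^{-1}\circ K:D\to\mathbb H
$$
sends $\zeta_\tau$ to $\zeta^\circ_\tau$. Define bounded harmonic functions on $D$ by
$$
h_1(z)=\arg\{w(z)-u_\circ\}-\arg(z-u),\qquad h_2(z)=\arg\{w(z)+v_\circ\}-\arg(z+v).
$$
Their values at $\zeta_\tau$ are $\theta_1-\theta_1^\circ$ and $\theta_2^\circ-\theta_2$. Also
$$
h_1(z)-h_2(z)=\omega_\circ\{w(z)\}-\omega(z),
$$
where $\omega$ and $\omega_\circ$ are the angles, in $(0,\pi)$, subtended by $[-v,u]$ and $[-v_\circ,u_\circ]$.

Let $z\in D$ tend to a boundary point $z_0$ other than $0,u,-v,\infty$ and the points $1/a_j$. Every limit point $w_0$ of $w(z)$ is finite and satisfies $K_\circ(w_0)=K(z_0)$, with boundary values taken from $\mathbb H$.

Suppose first that $z_0\in I$. Then $K(z_0)>0$, so $w_0\in I_\circ\setminus\{0\}$. For $z\in\mathbb H$ near $z_0$, the sign of $\operatorname{Im}K(z)$ is that of $K'(z_0)$, and hence that of $z_0$. The same holds for $K_\circ$, so $w_0$ and $z_0$ have the same sign. Both cumulant functions are strictly monotone on each side of zero. It follows that $w_0-u_\circ$ has the sign of $z_0-u$, and $w_0+v_\circ$ has the sign of $z_0+v$. Thus $h_1\to0$ and $h_2\to0$.

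For $z_0\notin I$ we treat the models separately.

*Location.* Here $D=\mathbb H$, so $z_0$ is real and outside $[-v,u]$. Then $\omega(z)\to0$ and $\liminf(h_1-h_2)\ge0$. The maximum principle gives the left inequality in (S6).

*Correlation.* Here $|\operatorname{Im}K(z_0)|=\pi/2$. For $z_0\in\mathbb H$ this follows from the definition of $D$. For real $z_0$, continuity gives $|\operatorname{Im}K(z_0)|\le\pi/2$, and (S3) gives the reverse inequality. Hence $w_0$ is real with $|w_0|>1$. Then $\omega_\circ(w)\to0$ and $\limsup(h_1-h_2)\le0$. This gives the right inequality in (S6).

*Variance.* If $z_0$ is real and to the left of $I$, both $\arg(z-u)$ and $\arg(z+v)$ tend to $\pi$. Otherwise $\operatorname{Im}K(z_0)=\pi/2$, by the argument just given. In that case $w_0>1$, and both $\arg(w-u_\circ)$ and $\arg(w+v_\circ)$ tend to $0$. In either case $\limsup h_k\le0$ for $k=1,2$, which gives (S7).

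Suppose that equality holds in (S6) for some $\tau$. By the strong maximum principle, $h_1-h_2$ vanishes on the component of $D$ containing the path. There, $(w-u_\circ)/(w+v_\circ)$ is a positive constant multiple of $(z-u)/(z+v)$, so $w$ is a real Möbius map. Letting $\tau\to0$ and $\tau\to\infty$ shows that it fixes $0$ and $\infty$. Hence $w(z)=\gamma z$ with $\gamma>0$, and $K(z)=K_\circ(\gamma z)$ on $\mathbb H$ by analytic continuation. ∎

### S3. Proofs of the Results in Section 2

We first evaluate
$$
R_k^\circ=e^{-mC_k}\frac m\pi\int_0^\infty\theta_k^\circ(\tau)e^{-m\tau}d\tau .
$$
By Lemma 2, $R_2^\circ$ is the probability that a sum of $m$ copies of $Q_\circ$ is positive when each standard normal observation is tilted by $e^{-v_\circ Q_\circ-C_2}$. Likewise, $R_1^\circ$ is the probability that the sum is negative under the tilt $e^{u_\circ Q_\circ-C_1}$.

In the location model the tilts shift $Z_1$ by $\sqrt{2C_1}$ and $-\sqrt{2C_2}$. Hence $R_k^{\rm loc}=\Phi(-\sqrt{2mC_k})$.

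In the correlation model the second tilt gives $(Z_1,Z_2)$ correlation $-\rho$, where $\rho^2=1-e^{-2C_2}$. After standardization, the two coordinates of the $m$ observations are $A$ and $-\rho A+(1-\rho^2)^{1/2}B$, with $A,B$ independent $N_m(0,I_m)$. Their inner product is positive exactly when
$$
\frac{A^TB/\|A\|}{\|A\|/\sqrt m}>\frac{\sqrt m\,\rho}{\sqrt{1-\rho^2}} .
$$
The left side has the $t_m$ distribution. The first tilt is treated in the same way, so $R_k^{\rm cor}=\mathrm{pr}\{t_m>\sqrt{m(e^{2C_k}-1)}\}$.

In the variance model with $C_1=C_2=C$, the tilts give $Z_1$ the precisions $1-u_{\rm var}=x_-$ and $1+v_{\rm var}=x_+$. Hence $R_1^{\rm var}=\mathrm{pr}(\chi_m^2<mx_-)$ and $R_2^{\rm var}=\mathrm{pr}(\chi_m^2>mx_+)$.

When $C_1=C_2=C$, the log-likelihood ratio of the two tilts is $(u_\circ+v_\circ)Q_\circ$. The $R_k^\circ$ are then their Bayes errors, and their Chernoff information is $C$. Up to a common scaling, they are the three pairs of Section 2.2.

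*Proof of Proposition 1 and Theorem 1.* By (S5),
$$
R_B(m)=\pi_1e^{-mC_1}\frac m\pi\int_0^\infty(\theta_1+\theta_2)e^{-m\tau}d\tau .
$$
Integrating (S6) proves the inequalities in both statements. For equal class probabilities, the location and correlation pairs attain them, as does any equivalent pair.

Conversely, equality implies $K(z)=K_\circ(\gamma z)$ by Lemma 3, and so $u_\circ=\gamma u$ and $v_\circ=\gamma v$. In the location case, (S3) forces all $a_j$ to vanish. In the correlation case, it forces the nonzero $a_j$ to be $\gamma$ and $-\gamma$, each occurring once. The identity $K''(0)=\sum_j(a_j^2/2+b_j^2)=\gamma^2$ then gives $b_j=0$ for all $j$. In both cases $Q=\gamma Q_\circ$ after an orthogonal change of coordinates, and (S2) identifies the pair. ∎

*Proof of Theorem 2.* By (S5) and (S7), $R_{B1}(m)\le R_1^{\rm var}$ and $R_{B2}(m)\ge R_2^{\rm var}$, with equality for the variance pair. Exchanging the two classes leaves $C$ unchanged and gives the other two inequalities. ∎

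### S4. Proofs of the Results in Section 3

*Proof of Theorem 3.* Cramér's theorem for binomial variables gives $E_{MV}=\psi(\max_k\epsilon_k)$. By Theorems 1 and 2,
$$
\Phi(-\sqrt{2C})\le R_B(1)\le\max_k\epsilon_k\le\mathrm{pr}(\chi_1^2<x_-),
$$
and the two extreme values of $\max_k\epsilon_k$ are attained by the stated pairs. The larger error of any other individual classifier is also at least $R_B(1)$.

The inequality of Pólya (1949) states that $\{2\Phi(x)-1\}^2<1-e^{-2x^2/\pi}$ for $x>0$. Equivalently, $\psi\{\Phi(-x)\}<x^2/\pi$, and the ratio of these two quantities tends to one as $x\to0$. Taking $x=\sqrt{2C}$ gives the constant $2/\pi$ and its sharpness.

The majority vote is consistent exactly when $\max_k\epsilon_k<1/2$. This holds for every pair with Chernoff information $C$ exactly when $x_-<x_0$, that is, when $C>C_0$. ∎

*Proof of Theorem 4.* The quota vote is the Bayes rule for Bernoulli observations with means $1-\epsilon_1$ and $\epsilon_2$. Thus $E_{QV}$ is the Chernoff information of these two laws, and the risk is at most $e^{-mE_{QV}}/2$. Taking $s=1/2$ and using the Cauchy–Schwarz inequality, we get
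$$
e^{-E_{QV}}\le\sqrt{\epsilon_1(1-\epsilon_2)}+\sqrt{\epsilon_2(1-\epsilon_1)}\le\sqrt{(\epsilon_1+\epsilon_2)(2-\epsilon_1-\epsilon_2)} .
$$
Hence $E_{QV}\ge\psi\{R_B(1)\}$, which is an instance of the bound of Sason (2015). Equality holds when $\epsilon_1=\epsilon_2$. Theorem 1 with $m=1$ now gives the first inequality and its equality case.

Let $d_0=(2/\pi)\arccos e^{-C}$, so that $\psi(\pi^{-1}\arcsin e^{-C})=-\frac12\log(1-d_0^2)$. Euler's product for the cosine and Bernoulli's inequality give
$$
e^{-C}=\cos\frac{\pi d_0}2=\prod_{n\ge1}\Big\{1-\frac{d_0^2}{(2n-1)^2}\Big\}>\prod_{n\ge1}(1-d_0^2)^{(2n-1)^{-2}}=(1-d_0^2)^{\pi^2/8}.
$$
This is the second inequality. It is sharp because $d_0^2\sim8C/\pi^2$ as $C\to0$. ∎

For Theorem 5 we need to know that an imbalance between the two angles increases their sum. Put $\sigma=(\theta_1+\theta_2)/2$ and $\Delta=(\theta_2-\theta_1)/2$, so that $|\Delta|<\sigma<\pi/2$.

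**Lemma 4.** *If $C_1=C_2=C$, then $\cos\sigma\le\{C/(C+\tau)\}^{1/2}\cos\Delta$ for every $\tau>0$.*

*Proof.* The second divided difference of $z^2/(1-az)$ at $z,u,-v$ is $\{(1-az)(1-au)(1+av)\}^{-1}$. Since $u+v=1$, we also have $1-az=(1-au)(z+v)+(1+av)(u-z)$. Therefore
$$
C-K(z)=\int\Big(\frac{1-au}{u-z}+\frac{1+av}{z+v}\Big)^{-1}\tilde\nu(da),\qquad\tilde\nu(da)=\frac{\nu(da)}{(1-au)(1+av)},\tag{S8}
$$
where $1-au$ and $1+av$ are positive on the support of $\nu$.

Let $r_1=|\zeta_\tau-u|$, $r_2=|\zeta_\tau+v|$ and $c_a=(1-au)/r_1+(1+av)/r_2$. By the law of sines, $r_1+r_2=\cos\Delta/\cos\sigma$. Evaluate (S8) at the real point $-v+r_2/(r_1+r_2)$, where $K\ge0$. This gives
$$
\int c_a^{-1}\tilde\nu(da)\le C(r_1+r_2).
$$

At $z=\zeta_\tau$, the expression in parentheses in (S8) is $e^{-i\Delta}W_a$, with $\operatorname{Re}W_a=c_a\cos\sigma$. Thus $1/W_a$ lies in the closed disc with diameter $[0,1/(c_a\cos\sigma)]$. By the triangle inequality, $e^{-i\Delta}(C+\tau)=\int W_a^{-1}\tilde\nu(da)$ lies in the disc with diameter $[0,C(r_1+r_2)/\cos\sigma]$. Hence
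$$
C+\tau\le C(r_1+r_2)\frac{\cos\Delta}{\cos\sigma}=C\,\frac{\cos^2\Delta}{\cos^2\sigma}.\qquad∎
$$

*Proof of Theorem 5.* The limit of the infimum follows from Theorem 4 and its proof. The location pair shows that the lower limit of the supremum is at least $2/\pi$.

For the reverse bound, let $\eta=|\epsilon_1-\epsilon_2|$ and recall that $d=1-\epsilon_1-\epsilon_2$. Write $\langle\cdot\rangle$ for the average over $\tau$ under the density $(\pi\tau)^{-1/2}e^{-\tau}$, for which $\langle\tau\rangle=1/2$. Lemma 4 implies $\pi/2-\sigma\le\cot\sigma\le(C/\tau)^{1/2}\cos\Delta$. From (S5) with $m=1$ and the Cauchy–Schwarz inequality,
$$
d=1-e^{-C}+\frac{2e^{-C}}\pi\int_0^\infty\Big(\frac\pi2-\sigma\Big)e^{-\tau}d\tau\le C+2\sqrt{C/\pi}\,\langle\cos\Delta\rangle,
$$
$$
\eta^2\le\frac4\pi\big\langle|\Delta|\sqrt\tau\big\rangle^2\le\frac2\pi\langle\Delta^2\rangle .
$$
Since $\cos\Delta\le1-4\Delta^2/\pi^2$, we have $\langle\cos\Delta\rangle\le1-2\eta^2/\pi$. Theorem 2 gives $\eta\le2\,\mathrm{pr}(\chi_1^2<1)-1<1/2$, and in this range $(1-2\eta^2/\pi)^2\le1-\eta^2$. Hence
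$$
d\le C+2\{C(1-\eta^2)/\pi\}^{1/2}.
$$
As $C\to0$, Theorem 2 keeps both $\epsilon_k$ in a fixed compact subset of $(0,1)$. A Taylor expansion of the Bernoulli Chernoff information then gives, uniformly over the pairs,
$$
E_{QV}=\frac{d^2}{2(1-\eta^2)}+O(d^3)\le\frac2\pi\,C+O(C^{3/2}).
$$

As $C\to\infty$, we have $x_+\sim2C$ and $-\log x_-\sim2C$. Theorem 2 therefore gives $-\log\epsilon_k\sim C$ uniformly, for both $k$. If $q_*\le1/2$, the quota vote errs on Class 2 at least as often as the majority vote. If $q_*\ge1/2$, the same is true for Class 1. Hence
$$
\psi(\max_k\epsilon_k)=E_{MV}\le E_{QV}\le\psi(\min_k\epsilon_k),
$$
and both ends are $\{1/2+o(1)\}C$. ∎
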